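\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Fluctuations Across the Spectral Phase Transition\\ in Spiked Models with a General Variance Profile}
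\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PCA on the linearized message-passing matrix of the inhomogeneous spiked Wigner model. Mergny, Ko and Krzakala located its phase transition when the noise has finitely many blocks. They left open the extension to general variance profiles and the fluctuations of the top eigenvalue, and we treat the two questions together. For every profile bounded above and below, the transition takes place in a window of width $N^{-1/3}$, in which we find the joint limit law of the top eigenvalues and of the overlap with the signal. Everywhere above this window the outlier is asymptotically Gaussian, with explicit formulas for its variance and for the overlap. Below the window the fluctuations are Tracy--Widom, under a regularity condition that holds for block and piecewise H\"older profiles and for all profiles close to the threshold. The noise need not be Gaussian.
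\end{abstract}

\section{Introduction}

Spiked random matrices are a standard testing ground for the recovery of low-rank structure from noisy data. When all entries have the same noise level, principal component analysis (PCA) is understood in great detail. The Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP} says when an outlier appears, and also how the law of the top eigenvalue passes from Tracy--Widom to Gaussian through a one-parameter family of critical laws. This second statement is the one needed to compute the power of a test or an error bar.

When the noise level varies between entries \cite{BR,GKKZ}, the data should be transformed before PCA is applied. For the transformed matrix, the available results describe the first-order behavior under a block structure. The purpose of this paper is to prove the BBP transition in distribution, without a block structure.

\paragraph{Setting and open questions ---} A signal $x\in\R^N$ is observed through
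\[
Y=N^{-1/2}xx^\top+H\odot\Delta^{\odot1/2},
\]
where $H$ is a symmetric noise matrix, $\Delta$ is the matrix of noise variances, and $\odot$ marks entrywise operations. Put $\Sigma=\Delta^{\odot-1}$, and write $D_v$ for the diagonal matrix with diagonal $v$. By linearizing approximate message passing (AMP), Pak, Ko and Krzakala \cite{PKK} were led to perform PCA on
\begin{equation}\label{eq:M}
M=N^{-1/2}\,Y\odot\Sigma-N^{-1}D_{\Sigma\one}.
\end{equation}
Mergny, Ko and Krzakala \cite[Thm.~2.1]{MKK} analyzed $M$ when $\Sigma$ has a fixed number of constant blocks. They showed that an outlier appears, at the point $1$, exactly when the limit of $\theta=\lambda_1(\Sigma/N)$ exceeds one, and they computed the limiting overlaps. Their conclusion poses two problems: to allow a general profile, and to determine the fluctuations of the top eigenvalue.

\paragraph{Our contributions ---} We address both problems in a single theorem.
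\begin{enumerate}
\item For $\theta-1=O(N^{-1/3})$, we obtain the joint limit law of the top eigenvalues and of the overlap, which has order $N^{-1/6}$. The profile enters only through $\theta$ and two moments of its Perron vector.
\item For $N^{1/3}(\theta-1)\to+\infty$, however slowly, we prove a central limit theorem for the outlier and find the overlap to leading order.
\item For $N^{1/3}(\theta-1)\to-\infty$ and a regular edge, we prove Tracy--Widom fluctuations and bound the overlap by $N^{-1/2}(1-\theta)^{-1}$. The overlap vanishes even if the edge is not regular.
\end{enumerate}
As far as we know, the fluctuation results are new already for two blocks. For a general profile there is an additional obstacle: the signal part of $M$ can have full rank, so the eigenvalue problem does not reduce to a determinant of fixed size. We show that a single direction of this perturbation governs the top of the spectrum, down to the scale of the fluctuations.

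\paragraph{Other related works ---} The closest result besides \cite{MKK} is due to Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSH}. They independently proved the first-order eigenvalue transition, in a nonasymptotic form that lets the number of blocks grow, and they treat the overlap for fixed blocks. De and Kunisky \cite{DK} proved low-degree lower bounds below $\theta=1$ for general profiles, and gave numerical evidence that PCA on $M$ still reaches this threshold. Our theorem confirms this for profiles bounded above and below. A first-order transition for a multi-view analogue of $M$ is proved in \cite{YSL}.

For homogeneous noise, outlier fluctuations are studied in \cite{CDF,KY}, and the real critical laws were found by Bloemendal and Vir\'ag \cite{BV}. Bykhovskaya, Gorin and Sodin \cite{BGS} obtained the critical law of the top eigenvalue by passing to the limit in the secular equation, and introduced the Airy--Green function for this purpose. We follow their strategy once the problem has been reduced to rank one. Bao, Wang and Zhu \cite{BWZ} expressed critical overlaps in homogeneous models through the derivative of that function. Finite-rank deformations of inhomogeneous matrices are considered in \cite{GLZ,GHLZ} for profiles with constant row sums, and in \cite{BCH} for diverging spikes. These works do not cover \eqref{eq:M}. Our random matrix inputs are the local laws and edge universality of \cite{EKS,AEKS}.

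\section{Main Theoretical Results}
\subsection{Assumptions and Notations}

We assume the following throughout.
\begin{enumerate}[(A1)]
\item $\Sigma$ is deterministic and symmetric, and $s_-\le\Sigma_{ij}\le s_+$ for constants $s_\pm>0$. It may otherwise depend on $N$ arbitrarily.
\item The $H_{ij}$, $i\le j$, are real, independent, centered and of variance one, and $\sup_{N,i,j}\EE|H_{ij}|^n<\infty$ for every $n$.
\item The $x_i$ are i.i.d.\ and independent of $H$. Their law is fixed, with mean zero, variance one and finite fourth cumulant $\mathsf k_4=\EE x_1^4-3$.
\end{enumerate}
With $S=\Sigma/N$ and $W_{ij}=\sqrt{S_{ij}}H_{ij}$, we have
\[
M=X+D_xSD_x,\qquad X=W-D_{S\one}.
\]
Products, powers and inequalities of vectors are entrywise, and $O(\cdot)$ for vectors refers to the sup norm. We write $\av v=N^{-1}\sum_iv_i$ for vectors and $\av A=N^{-1}\Tr A$ for matrices. The operator, Frobenius and largest-entry norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. Constants $c,C>0$ do not depend on $N$, and $a\asymp b$ means $cb\le a\le Cb$.

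Let $\theta=\lambda_1(S)$, and let $\psi>0$ be the corresponding eigenvector with $\av{\psi^2}=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and let $u$ be a unit top eigenvector. For $\phi\in\R^N$ we define the weighted overlap
\[
\mu(\phi)=N^{-1/2}\sum_i\phi_ix_iu_i .
\]
Thus $\mu(\one)$ is the overlap with the whole signal, and indicator vectors give the overlaps with its parts.

For $\Im z>0$, the quadratic vector equation (QVE)
\begin{equation}\label{eq:QVE}
1/g=z+S(\one-g)
\end{equation}
has a unique solution with $\Im g<0$, and $g_i(z)=\int(z-t)^{-1}\nu_i(dt)$ for compactly supported probability measures $\nu_i$ \cite{AEK}. Let $\nu=N^{-1}\sum_i\nu_i$ and
\[
E=\max\supp\nu,\qquad \kappa=1-E,\qquad m=\lim_{t\downarrow E}g(t).
\]
By Prop.~\ref{prop:qve} below, there is a unique $r>0$ with $r=m^2Sr$ and $\av r=1$. We set $\gamma=\av{r^3/m^3}^{-1/3}$. The edge is called \emph{regular} if
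\begin{equation}\tag{R}
\sup_N\|m\|_\infty<\infty .
\end{equation}
We show that (R) is automatic when $|\theta-1|\le c_0$, for a constant $c_0(s_-,s_+)>0$. It also holds, for any $\theta$, if $\{1,\dots,N\}$ splits into intervals of length at least $cN$ such that
\begin{equation}\label{eq:holder}
N^{-1}\sum_l(\Sigma_{il}-\Sigma_{jl})^2\le C|i-j|/N\quad\text{for $i,j$ in the same interval.}
\end{equation}
This covers the block profiles of \cite{MKK} and piecewise $1/2$-H\"older profiles.

It remains to describe the limit objects. Let $\fa_1>\fa_2>\cdots$ be the Airy$_1$ point process, so that $\fa_1$ has the GOE Tracy--Widom law. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ standard Gaussians independent of it. We let $\cG$ be the random meromorphic function determined by
\begin{equation}\label{eq:airygreen}
\cG'(\zeta)=-\sum_j\frac{\xi_j^2}{(\zeta-\fa_j)^2},\qquad
\cG(\zeta_L)+\sqrt{\zeta_L}\xrightarrow[L\to\infty]{\PP}0,\quad \zeta_L=L(1+\ii).
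\end{equation}
This is our way of normalizing the Airy--Green function of \cite{BGS}; App.~\ref{app:secular} includes a proof that it exists. For $w\in\R$, let $\Lambda_j(w)$ be the unique root of $\cG(\zeta)=-w$ in $(\fa_j,\fa_{j-1})$, where $\fa_0=+\infty$.

\subsection{Limit Laws for the Top Eigenvalues and the Top Eigenvector}

The distance to the threshold is measured by
\[
w_N=\frac{N^{1/3}(\theta-1)}{2\av{\psi^3}^{2/3}}\, ,\qquad\text{where }\av{\psi^3}\asymp1 .
\]

\begin{theo}\label{thm}
Assume (A1)--(A3). Fix $k\ge1$, and let $\phi\in\R^N$ be deterministic with $\|\phi\|_\infty\le C$.
\begin{enumerate}
\item Suppose that $w_N\to-\infty$. Then $\lambda_1\le E+\oP(1)$ and $\mu(\phi)=\oP(1)$. If (R) holds, then moreover
\[
\big(\gamma N^{2/3}(\lambda_j-E)\big)_{j\le k}\Rightarrow(\fa_j)_{j\le k},\qquad
\mu(\phi)=\OP\Big(\frac1{\sqrt N(1-\theta)}\Big).
\]
\item Suppose that $w_N\to w\in\R$. Then, jointly,
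\begin{align*}
\big(\av\psi\av{\psi^3}^{-1/3}N^{2/3}(\lambda_j-1)\big)_{j\le k}&\Rightarrow\big(\Lambda_j(w)-w^2\big)_{j\le k},\\
\av\psi\av{\psi^3}^{1/3}N^{1/3}\mu(\psi)^2&\Rightarrow-1/\cG'(\Lambda_1(w)).
\end{align*}
Moreover $\mu(\phi)=\av{\phi\psi}\mu(\psi)+\OP(N^{-1/2})$.
\item Suppose that $w_N\to+\infty$. Let $q$ be the unique positive solution of $q=Sq/(1+Sq)$, and let $h=Sq$. Then
\[
\frac{\sqrt N(\lambda_1-1)}{\sigma}\Rightarrow\mathcal N(0,1),\qquad
\sigma^2=\frac{2\av{h^2q}+\mathsf k_4\av{h^2q^2}}{\av q^2}\asymp\theta-1 .
\]
With probability tending to one, $\lambda_2\le1-c(\theta-1)^2$. For a choice of the sign of $u$ that does not depend on $\phi$,
\[
\mu(\phi)=\frac{\av{\phi q}}{\sqrt{\av q}}+\oP\big(\sqrt{\theta-1}\big),\qquad\text{and}\qquad q\asymp\theta-1 .
\]
\end{enumerate}
\end{theo}

Parts 2 and 3 need no regularity of the profile. There is no gap between the regimes, since every sequence $w_N$ has a subsequence in one of them.

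For a block profile with proportions $\rho_l$, the number $\theta$ converges to the signal-to-noise ratio $\lambda_1(\Omega_K)$ of \cite{MKK}, and $q=\one-g(1)$. Part 3 then gives their overlap formula, and shows that its normalizing constant is simply $\sum_l\rho_l(1-g_l(1))$. Their first-order limits are stated almost surely and for a prior with two moments. Ours hold in law or in probability and use a fourth moment, which appears in $\sigma^2$.

The critical laws are those of Bloemendal and Vir\'ag. To see this, apply part 2 with Gaussian noise, $x_i=\pm1$, and $\Sigma$ equal to $s$ off the diagonal and to $2s$ on it. Then $M=\sqrt s\,(\mathrm{GOE}+\sqrt s\,xx^\top/N)-sI$. Hence the $\Lambda_j(w)$ are the edge limits of the GOE with a spike of size $1+wN^{-1/3}$, which were identified in \cite{BV}.

\section{Outline of the Proof}

We first study the QVE, and then the resolvent $G(z)=(z-X)^{-1}$ of the noise. Next we use the randomness of $x$ to reduce the perturbation $D_xSD_x$ to rank one. The theorem then follows from a scalar secular equation. The longer proofs are in the appendices.

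An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^\eps B$ w.o.p.\ for every $\eps>0$, uniformly in the parameters. When such statements involve $x$, they are asserted only on the event
\[
\Xi=\{\max_i|x_i|\le N^{1/4}\},
\]
whose probability tends to one by (A3). Test vectors $B,\phi,\phi'$ are real, deterministic and bounded in sup norm. For a real symmetric $A$ independent of $x$,
\begin{equation}\label{eq:var}
\EE_x\,x^\top Ax=\Tr A,\qquad \Var_x(x^\top Ax)=2\|A\|_F^2+\mathsf k_4\sum_iA_{ii}^2 .
\end{equation}
In particular, the variance is at most $C\|A\|_F^2$ for any complex $A$.

\subsection{The Quadratic Vector Equation and the Rightmost Edge}

\begin{lemma}[Perron gap]\label{lem:perron}
Let $A$ be symmetric with $A_{ij}\asymp1/N$. Let $\lambda=\lambda_1(A)$ have eigenvector $\varpi>0$ with $\av{\varpi^2}=1$. Then $\lambda\asymp1$, $\varpi\asymp1$ and $\|A-\lambda\varpi\varpi^\top/N\|\le\lambda-c$. For every $a\in\C^N$,
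\[
\|a-\av{\varpi a}\varpi\|_\infty\le C\|(A-\lambda)a\|_\infty .
\]
\end{lemma}
\begin{proof}
The row sums give $\lambda\asymp1$, and $\lambda\varpi=A\varpi\asymp\av\varpi$ gives $\varpi\asymp1$. For small $c$, the matrix $A-c\varpi\varpi^\top/N$ has positive entries and the positive eigenvector $\varpi$. Its norm is therefore $\lambda-c$, which proves the gap. For $a\perp\varpi$, the gap gives $\av{|a|^2}^{1/2}\le C\|(A-\lambda)a\|_\infty$. Conclude with $\lambda a=Aa-(A-\lambda)a$ and $\|Aa\|_\infty\le C\av{|a|}$.
\end{proof}

\begin{prop}[The solution at the edge and at one]\label{prop:qve}\leavevmode
\begin{enumerate}[(a)]
\item The vectors $m$ and $r$ are well defined. Let $p$ be $m$, or $g(t)$ with $t>E$, or $|g(z)|$ with $\Im z>0$. Then $\av p\le C$ and $\|D_p^{1/2}SD_p^{1/2}\|\le\sqrt\theta$.
\item We have $\kappa=\av{r(1-1/m)^2}\asymp(\theta-1)^2$ and $1/m=1+O(|\theta-1|)$. Condition (R) holds if $|\theta-1|\le c_0$ or if \eqref{eq:holder} holds.
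\item Let $\theta>1$. Then $q=\one-g(1)$ is the unique positive solution of $q=Sq/(1+Sq)$. Put $h=Sq$, $y=-g'(1)$ and $\cL=D_{g(1)}^{-2}-S$. Then $\cL^{-1}$ has positive entries, $g(1)\asymp1$, and
\[
q=g(1)h,\qquad \cL y=\one,\qquad \cL q=h^2,\qquad q\asymp h\asymp 1/y\asymp\theta-1 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
See App.~\ref{app:qve}. The identity for $\kappa$ and the role of $\one-g(1)$ come from the block case \cite{MKK}.
\end{proof}

We also need to know how the edge moves under a small diagonal perturbation.

\begin{prop}[Stability of a regular edge]\label{prop:sqrt}
Assume (R), and let $\av{rB}=0$. For real $|t|\le c$, let $g^t$ solve the QVE of $X+tD_B$, namely $1/g^t=z-tB+S(\one-g^t)$. There is $E_t=E+O(t^2)$ such that
\[
g^t(z)=\Phi_t(\sqrt{z-E_t})\qquad\text{for }|z-E_t|\le c .
\]
Here $\Phi_t$ is analytic and uniformly bounded on a disc of fixed radius, is real on the real axis, and has $\Phi_t'(0)=-\gamma^{3/2}r+O(|t|)$. In particular, $r\asymp\gamma\asymp1$ and
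\begin{equation}\label{eq:sqrt}
g(z)=m-\gamma^{3/2}\sqrt{z-E}\;r+O(|z-E|),\qquad |\Im g(z)|\asymp\Im\sqrt{z-E}.
\end{equation}
\end{prop}
\begin{proof}
See App.~\ref{app:sqrt}.
\end{proof}

\subsection{The Resolvent of the Noise}

\paragraph{Known results ---} Under (A1) and (A2), the matrix $X$ has a bounded expectation and independent entries whose variances are comparable to $1/N$. It therefore meets the moment, correlation, flatness and fullness assumptions of \cite{EKS,AEKS}. Their Dyson equation is solved by $-D_g$. We use the following consequences, where $\eta=\Im z>0$.

\begin{prop}[Local laws and edge universality]\label{prop:known}\leavevmode
\begin{enumerate}[(a)]
\item \cite[Thm.~2.1, Cor.~2.3]{EKS} Fix $\eps>0$. W.o.p., the spectrum of $X$ lies within $\eps$ of $\supp\nu$. For bounded $z$ at distance at least $\eps$ from $\supp\nu$,
\[
\|G-D_g\|_{\max}\prec N^{-1/2},\qquad \av{D_B(G-D_g)}\prec N^{-1}.
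\]
\item \cite[Thm.~2.6, Cor.~2.7, Thm.~2.11]{AEKS} Let $E_*$ be a right endpoint of $\supp\nu$ followed by a gap of length at least $c$. Suppose that $g$ is uniformly bounded in a fixed neighborhood of $E_*$, and that the density of $\nu$ at $E_*-t$ is asymptotic to $\gamma_*^{3/2}\sqrt t/\pi$ as $t\downarrow0$, with $\gamma_*\asymp1$. Then there is $c'>0$ such that, for $|z-E_*|\le c'$ and $\eta\ge N^{-3/4}$,
\[
\|G-D_g\|_{\max}\prec\sqrt{\frac{|\Im\av g|}{N\eta}}+\frac1{N\eta},\qquad
\av{D_B(G-D_g)}\prec\frac1{N\eta}.
\]
For each $\eps>0$, w.o.p.\ no eigenvalue of $X$ lies in $[E_*+N^{-2/3+\eps},E_*+c']$. If $E_*=E$, then $(\gamma_*N^{2/3}(\lambda_j(X)-E))_{j\le k}\Rightarrow(\fa_j)_{j\le k}$.
\end{enumerate}
The same statements hold, uniformly, after adding a bounded deterministic diagonal matrix to $X$.
\end{prop}

Under (R), Prop.~\ref{prop:sqrt} verifies the hypotheses of (b) for $X$ at $E$, with $\gamma_*=\gamma$, and for $X+tD_B$ at $E_t$.

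\paragraph{Estimates on the scale of the edge ---} The factor $N^\eps$ hidden in $\prec$ is too large for a limit theorem, and we have to remove it. Put $\eps_0=10^{-3}$ and
\[
z_\zeta=E+\frac{\zeta}{\gamma N^{2/3}},\qquad
\cD=\{\zeta:\ \Re\zeta\ge0,\ \Im\zeta\ge1,\ |\zeta|\le N^{\eps_0}\}.
\]
Under (R), Prop.~\ref{prop:known}(b) and \eqref{eq:sqrt} give
\begin{equation}\label{eq:entry}
\|G(z_\zeta)-D_m\|_{\max}\prec N^{-1/3}|\zeta|^{1/2}\qquad(\Im\zeta\ge1/2,\ |\zeta|\le2N^{\eps_0}).
\end{equation}

\begin{prop}[Edge estimates]\label{prop:edge}
Assume (R).
\begin{enumerate}[(a)]
\item For each $\eps>0$, w.o.p.\ all unit vectors $e\in\R^N$ satisfy
\[
|e^\top D_Be-\av{rB}|^2\le C\big((E-e^\top Xe)_++N^{-2/3+\eps}\big).
\]
\item Uniformly in $\zeta\in\cD$,
\[
\EE\Big|\gamma^{-1}N^{1/3}\av{D_B(G(z_\zeta)-D_m)}+\av{rB}\sqrt\zeta\Big|^2\le\frac{C|\zeta|^2}{(\Im\zeta)^4}.
\]
\end{enumerate}
\end{prop}
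\begin{proof}
See App.~\ref{app:edge}. Part (a) is a weak form of eigenstate thermalization, for which \cite{CEH,ER,EHR} give much finer results in related settings. We obtain it by perturbing the top eigenvalue, a device also used in \cite[Thm.~2.9]{BCSH}. Part (b) comes from a loop equation, in the spirit of \cite{BMP,BH}.
\end{proof}

\paragraph{Real spectral parameters ---} To the right of the edge, these estimates extend to the real line.

\begin{prop}[The resolvent on the real line]\label{prop:real}
Let $t=E+d$ be deterministic and bounded, with $N^{2/3}d\to+\infty$. Assume either that $d\ge c$, or that $d\to0$ and (R) holds. Put $\Psi_t=N^{-1/2}d^{-1/4}$. The event $\{\lambda_1(X)\le E+d/2\}$ has probability tending to one, and on it $\|G(t)-D_{g(t)}\|_{\max}\prec\Psi_t$. Moreover,
\[
\av{D_BG(t)}=\av{Bg(t)}+\oP(\Psi_t),\qquad \av{D_BG(t)^2}=-\av{Bg'(t)}+\oP(d^{-1/2}).
\]
\end{prop}
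\begin{proof}
See App.~\ref{app:real}.
\end{proof}

\subsection{Reduction to a Rank-One Perturbation}

The next result replaces the finite determinant of the block case. It makes no assumption on the rank.

\begin{prop}[Expansion for perturbations of any rank]\label{prop:exp}
Let $z\in\C$, $p\in\C^N$ and a real symmetric matrix $S'$ be deterministic, with $\|p\|_\infty\le C$ and $\|S'\|_{\max}\le C/N$. Suppose that $\|G(z)-D_p\|_{\max}\prec\Psi$ on an event depending only on $X$, where $cN^{-1/2}\le\Psi\le N^{-1/4}$. Put
\[
M'=X+D_xS'D_x,\qquad Q=D_xG(z)D_x-D_p .
\]
On that event the following hold.
\begin{enumerate}[(a)]
\item If $U=(I-D_pS')^{-1}$ has bounded norm, then $\|U^\top\phi\|_\infty\le C$ and
\begin{align}
\frac{\det(z-M')}{\det(z-X)}&=\det(I-D_pS')\,\big(1+O_\prec(\Psi)\big),\label{eq:det}\\
\frac1N\phi^\top D_x(z-M')^{-1}D_x\phi'&=\frac1N\phi^\top UD_p\phi'+\frac1N\phi^\top UQU^\top\phi'+O_\prec(\Psi^2).\label{eq:exp}
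\end{align}
The term containing $Q$ is $O_\prec(\Psi)$.
\item If $z$ is real with $z>\lambda_1(X)$, $p>0$ and $\|D_p^{1/2}S'D_p^{1/2}\|\le1-c$, then w.o.p.\ $\lambda_1(M')<z$.
\end{enumerate}
\end{prop}
\begin{proof}
See App.~\ref{app:exp}.
\end{proof}

We now choose the direction to be split off. Let $p\asymp1$ be a positive vector; it will be $m$ or $g(1)$. Define $\vartheta>0$ and $\beta>0$ by
\[
SD_p\beta=\vartheta\beta,\qquad\av{p\beta^2}=\vartheta,
\]
and set
\begin{equation}\label{eq:split}
S'=S-\beta\beta^\top/N,\qquad v=D_x\beta/\sqrt N,\qquad\text{so that}\qquad M=M'+vv^\top .
\end{equation}
Lem.~\ref{lem:perron}, applied to $D_p^{1/2}SD_p^{1/2}$, gives $\beta\asymp1$ and
\begin{equation}\label{eq:gap}
\|D_p^{1/2}S'D_p^{1/2}\|\le\vartheta-c .
\end{equation}
We will always have $\vartheta\le1+o(1)$, so that $U$ is bounded. Since $S'D_p\beta=0$, we have $U^\top\beta=\beta$ and $UD_p\beta=D_p\beta$. Thus \eqref{eq:exp} with $\phi=\phi'=\beta$ becomes
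\begin{equation}\label{eq:f}
f(z):=v^\top(z-M')^{-1}v=v^\top G(z)v+O_\prec(\Psi^2).
\end{equation}
To first order, the remainder $D_xS'D_x$ has disappeared.

The eigenvalues of $M$ interlace those of $M'$, and those that are not eigenvalues of $M'$ are the solutions of $f(\lambda)=1$. If $\lambda_1>\lambda_1(M')$, then
\begin{equation}\label{eq:vec}
u=\mu(\beta)(\lambda_1-M')^{-1}v,\qquad \mu(\beta)^2=-1/f'(\lambda_1).
\end{equation}
We choose the sign of $u$ so that $\mu(\beta)\ge0$. For a general weight we write
\begin{equation}\label{eq:perp}
\phi=\vartheta^{-1}\av{\phi p\beta}\,\beta+\phi_\perp,\qquad v_\perp=D_x\phi_\perp/\sqrt N .
\end{equation}
Then $\av{\phi_\perp p\beta}=0$, so the deterministic term in \eqref{eq:exp} vanishes for the pair $(\phi_\perp,\beta)$.

\subsection{Proof of the Theorem in the Critical and Subcritical Regimes}

Assume for now that (R) holds and that $\theta\le1+o(1)$. Take $p=m$, so that $\vartheta\le\sqrt\theta$ by Prop.~\ref{prop:qve}(a). Put $\chi=\av{r\beta^2}\asymp1$ and $a_j'=\gamma N^{2/3}(\lambda_j(M')-E)$. The spectral decomposition of $M'$ gives weights $\omega_j\ge0$ such that
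\[
F_N(\zeta):=\frac{N^{1/3}}{\gamma\chi}\big(f(z_\zeta)-\vartheta\big)=\sum_j\frac{\omega_j}{\zeta-a_j'}-\frac{N^{1/3}\vartheta}{\gamma\chi}.
\]

\begin{prop}[Limit of the secular function]\label{prop:secular}
The function $\cG$ exists, is real on the real axis, and almost surely tends to $-\infty$ at $+\infty$. Every subsequence has a further subsequence and a coupling under which, almost surely and for every $k$, we have $a_k'\to\fa_k$, $\omega_k\to\xi_k^2$, and
\[
F_N(\zeta)-\sum_{j\le k}\frac{\omega_j}{\zeta-a_j'}\longrightarrow\cG(\zeta)-\sum_{j\le k}\frac{\xi_j^2}{\zeta-\fa_j}
\]
locally uniformly on $\C\setminus(-\infty,\fa_{k+1}]$.
\end{prop}
\begin{proof}
See App.~\ref{app:secular}.
\end{proof}

\begin{lemma}[Constants near the threshold]\label{lem:const}
If $\epsilon=\theta-1\to0$, then
\[
\beta=\psi+O(|\epsilon|),\quad r=\frac{\psi}{\av\psi}+O(|\epsilon|),\quad
\vartheta=1+\frac\epsilon2+O(\epsilon^2),\quad
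\kappa=\frac{\epsilon^2}{4\av\psi\av{\psi^3}}+O(|\epsilon|^3).
\]
\end{lemma}
\begin{proof}
Since $m=1+O(|\epsilon|)$, the vectors $(S-\theta)\beta$ and $(S-\theta)r$ are $O(|\epsilon|)$. The QVE at $E$ gives $(S-\theta)(\one-m)=O(\epsilon^2)$. Lem.~\ref{lem:perron} yields the first two claims, and also $\one-m=\alpha\psi+O(\epsilon^2)$ with $\alpha=O(|\epsilon|)$. Pairing $Sr=r/m^2$ with $\psi$ gives $\epsilon=2\alpha\av{\psi^3}+O(\epsilon^2)$. Pairing $SD_m\beta=\vartheta\beta$ with $\psi$ gives $\vartheta=\theta(1-\alpha\av{\psi^3})+O(\epsilon^2)$. Finally, $\kappa=\av{r(1-1/m)^2}=\alpha^2\av{\psi^3}/\av\psi+O(|\epsilon|^3)$.
\end{proof}

\paragraph{Eigenvalues and the main overlap ---} Work in the coupling of Prop.~\ref{prop:secular}. The limiting poles are distinct and have positive residues. Hence, for fixed $j$ and large $N$, the number $\Lambda_j^N=\gamma N^{2/3}(\lambda_j-E)$ is the unique root in $(a_j',a_{j-1}')$, with $a_0'=+\infty$, of
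\[
F_N(\zeta)=-\hat w,\qquad \hat w=\frac{N^{1/3}(\vartheta-1)}{\gamma\chi}.
\]
By \eqref{eq:vec},
\begin{equation}\label{eq:mubeta}
\gamma^2\chi N^{1/3}\mu(\beta)^2=-1/F_N'(\Lambda_1^N).
\end{equation}

Suppose that $w_N\to w$. Then (R) is automatic, and Lem.~\ref{lem:const} gives
\[
\gamma\sim\av\psi\av{\psi^3}^{-1/3},\qquad\chi\sim\av{\psi^3}/\av\psi,\qquad\hat w\to w,\qquad\gamma N^{2/3}\kappa\to w^2 .
\]
As $\cG$ decreases strictly between its poles, $\Lambda_j^N\to\Lambda_j(w)$ and $F_N'(\Lambda_1^N)\to\cG'(\Lambda_1(w))$. This is the joint convergence in part 2, with $\mu(\beta)$ in place of $\mu(\psi)$.

Suppose that $w_N\to-\infty$. From $\vartheta\le\sqrt\theta$ we get $-\hat w\ge cN^{1/3}(1-\theta)\to\infty$. Hence $\Lambda_j^N\to\fa_j$, and $\omega_1/(\Lambda_1^N-a_1')=|\hat w|+O(1)$. Thus $-F_N'(\Lambda_1^N)\sim\hat w^2/\xi_1^2$, and \eqref{eq:mubeta} gives $\mu(\beta)=\OP(N^{-1/2}(1-\theta)^{-1})$.

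\paragraph{The other overlaps ---} We claim that $\mu(\phi_\perp)=\OP(N^{-1/2})$ in both cases. Take $z=z_\ii$ and $R'=(z-M')^{-1}$. By \eqref{eq:var} and Prop.~\ref{prop:edge}(b), the term containing $Q$ in \eqref{eq:exp} has conditional mean $\OP(N^{-1/3})$ given $X$. Its conditional variance is at most
\[
CN^{-2}\|G\|_F^2=C|\Im\av G|/(N\Im z)=\OP(N^{-2/3}).
\]
The deterministic term in \eqref{eq:exp} is real. Therefore $\Im v_\perp^\top R'v_\perp$ and $v_\perp^\top R'v$ are $\OP(N^{-1/3})$. Since $\Im\cG(\ii)<0$, we also have $|1-f(z)|^{-1}\le|\Im f(z)|^{-1}=\OP(N^{1/3})$. The Sherman--Morrison formula now gives
\[
\frac{\gamma N^{2/3}\mu(\phi_\perp)^2}{1+(\Lambda_1^N)^2}\le\big|\Im v_\perp^\top(z-M)^{-1}v_\perp\big|
\le|\Im v_\perp^\top R'v_\perp|+\frac{|v_\perp^\top R'v|^2}{|1-f(z)|}=\OP(N^{-1/3}).
\]
This proves the claim, and by \eqref{eq:perp} it completes part 1 under (R). In the critical case, the coefficient of $\beta$ in \eqref{eq:perp} is $\av{\phi\psi}+O(N^{-1/3})$, and $\mu(\beta)=\OP(N^{-1/6})$. So $\mu(\phi)=\av{\phi\psi}\mu(\beta)+\OP(N^{-1/2})$. Applying this also to $\phi=\psi$ completes part 2.

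\paragraph{Subcritical profiles without (R) ---} By Prop.~\ref{prop:qve}(b) and passage to subsequences, we may assume that $\theta\le1-c_0$. Fix $\eps>0$. We apply Prop.~\ref{prop:exp} with $S'=S$ and $p=g(z)$, using Props.~\ref{prop:qve}(a), \ref{prop:known}(a) and \ref{prop:real}. Part (b) at $z=E+\eps$ gives $\PP(\lambda_1<E+\eps)\to1$. For $\Im z=\eps$, we have
\[
UD_p=D_p^{1/2}(I-D_p^{1/2}SD_p^{1/2})^{-1}D_p^{1/2},\qquad U=I+UD_pS .
\]
Hence $U$ is bounded, and $|\phi^\top UD_p\phi|/N\le C\av{|p|}/(1-\sqrt\theta)\le C$ with $C$ independent of $\eps$. Since $\|M\|=\OP(1)$, finitely many such $z$ suffice to have $|\Re z-\lambda_1|\le\eps$ for one of them, with probability arbitrarily close to one. The imaginary part of \eqref{eq:exp} at that point gives $\mu(\phi)^2\le C\eps+\oP(1)$. Part 1 follows.

\subsection{Proof of the Theorem in the Supercritical Regime}

Let $w_N\to+\infty$. Passing to subsequences, we may assume that either $\theta\ge1+c$ or $\theta\to1$. In the second case (R) holds. In both cases Prop.~\ref{prop:real} applies at all points $t$ with $t-E\asymp\kappa$.

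Take $p=g(1)$. By Prop.~\ref{prop:qve}(c), $SD_ph=h$, so $\vartheta=1$ and $\beta=h/\sqrt{\av{qh}}$. Since $\mathsf k_4\ge-2$ and $q\le1-c$, we have $\sigma^2\asymp\theta-1$. The symmetry of $\cL$ gives $\av{h^2y}=\av q$. Put
\[
b=\av{\beta^2y}=\frac{\av q}{\av{qh}}\asymp\kappa^{-1/2},\qquad
\tau=\frac\sigma{\sqrt N}=o(\kappa),\qquad \Psi=N^{-1/2}\kappa^{-1/4}\asymp b\tau .
\]

\begin{prop}[Gaussian fluctuations at one]\label{prop:clt}
We have
\[
Z_N:=\frac{v^\top G(1)v-1}{b\tau}\Rightarrow\mathcal N(0,1),\qquad v^\top G(1)^2v=b\,(1+\oP(1)).
\]
\end{prop}
\begin{proof}
See App.~\ref{app:clt}.
\end{proof}

Let $t_0=1-c_1\kappa$ for a small constant $c_1>0$. The Stieltjes representation gives $g(t_0)\le g(1)/(1-c_1)$. By \eqref{eq:gap}, Prop.~\ref{prop:exp}(b) applies at $z=t_0$ with the vector $g(t_0)$ and the matrix $S'$ of \eqref{eq:split}. So, with probability tending to one,
\begin{equation}\label{eq:second}
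\lambda_2\le\lambda_1(M')<1-c_1\kappa .
\end{equation}

Fix $s\in\R$. Since $y\asymp\kappa^{-1/2}$ and $\tau=o(\kappa)$, we have $g(1+s\tau)=p+O(\Psi)$. Thus \eqref{eq:exp} and \eqref{eq:f} hold at $z=1+s\tau$. On the event of Prop.~\ref{prop:real}, the spectral decomposition of $X$ gives
\[
v^\top G(1+s\tau)v=v^\top G(1)v-s\tau\,v^\top G(1)^2v\,\big(1+O(\tau/\kappa)\big).
\]
Consequently
\begin{equation}\label{eq:linear}
f(1+s\tau)=1+b\tau\,\big(Z_N-s+\oP(1)\big).
\end{equation}
On the event \eqref{eq:second}, we have $\lambda_1\le1+s\tau$ if and only if $f(1+s\tau)\le1$. Hence $(\lambda_1-1)/\tau\Rightarrow\mathcal N(0,1)$.

We turn to the overlap. By \eqref{eq:second}, $f'$ changes only by a factor $1+O(\tau/\kappa)$ within distance $O(\tau)$ of $1$. The mean value theorem and \eqref{eq:linear} at $s=0,1$ then give $-f'(\lambda_1)=b(1+\oP(1))$. By \eqref{eq:vec}, $\mu(\beta)=b^{-1/2}(1+\oP(1))$.

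Consider the two decreasing functions $t\mapsto(v\pm v_\perp)^\top(t-M')^{-1}(v\pm v_\perp)$. By \eqref{eq:exp}, at $t=1+s\tau$ both equal $1+\phi_\perp^\top UD_p\phi_\perp/N+\oP(1)$, for every fixed $s$. By monotonicity and the tightness of $(\lambda_1-1)/\tau$, the same holds at $t=\lambda_1$. Subtracting them gives $v_\perp^\top(\lambda_1-M')^{-1}v=\oP(1)$, so $\mu(\phi_\perp)=\oP(b^{-1/2})$ by \eqref{eq:vec}. Finally, \eqref{eq:perp} yields
\[
\mu(\phi)=\frac{\av{\phi q}}{\sqrt{\av{qh}}}\,b^{-1/2}+\oP(b^{-1/2})=\frac{\av{\phi q}}{\sqrt{\av q}}+\oP\big(\sqrt{\theta-1}\big).
\]
This completes the proof of Thm.~\ref{thm}.\qed

\section{Conclusion}

PCA on the linearized AMP matrix has its threshold at $\lambda_1(\Sigma/N)=1$ for every variance profile bounded above and below. In the critical window, its top eigenvalues and overlap follow the homogeneous laws after an explicit rescaling by the Perron vector of the profile. Above the window, one fixed-point equation determines both the overlap and the variance of the outlier.

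Two restrictions remain. The lower bound on $\Sigma$ excludes unobserved entries. Also, far below the threshold we do not describe the fluctuations when (R) fails, a situation in which a few atypical rows may control the top of the spectrum.

\begin{thebibliography}{99}\small
\bibitem{AEK} O.~Ajanki, L.~Erd\H os, T.~Kr\"uger, \emph{Quadratic vector equations on complex upper half-plane}, Mem. Amer. Math. Soc. 261 (2019).
\bibitem{AEKS} J.~Alt, L.~Erd\H os, T.~Kr\"uger, D.~Schr\"oder, \emph{Correlated random matrices: band rigidity and edge universality}, Ann. Probab. 48 (2020). Numbering as in arXiv:1804.07744.
\bibitem{BBP} J.~Baik, G.~Ben Arous, S.~P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33 (2005).
\bibitem{BCSH} A.~Bandeira, G.~Cipolloni, D.~Schr\"oder, R.~van Handel, \emph{Matrix concentration inequalities and free probability II. Two-sided bounds and applications}, arXiv:2406.11453.
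\bibitem{BWZ} Z.~Bao, D.~Wang, Y.~Zhu, \emph{Eigenvector distribution of random matrices under critical finite-rank deformations}, arXiv:2605.30779.
\bibitem{BR} J.~Behne, G.~Reeves, \emph{Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity}, AISTATS (2022).
\bibitem{BGK} R.~Bhansali, L.~Giraitis, P.~Kokoszka, \emph{Convergence of quadratic forms with nonvanishing diagonal}, Statist. Probab. Lett. 77 (2007).
\bibitem{BCH} B.~Bhattacharya, A.~Chakrabarty, R.~S.~Hazra, \emph{Outlier eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank perturbations}, arXiv:2601.10204.
\bibitem{BV} A.~Bloemendal, B.~Vir\'ag, \emph{Limits of spiked random matrices I}, Probab. Theory Related Fields 156 (2013).
\bibitem{BH} P.~Bourgade, J.~Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{BMP} P.~Bourgade, K.~Mody, M.~Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022).
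\bibitem{BGS} A.~Bykhovskaya, V.~Gorin, S.~Sodin, \emph{How weak are weak factors? Uniform inference for signal strength in signal plus noise models}, arXiv:2507.18554.
\bibitem{CDF} M.~Capitaine, C.~Donati-Martin, D.~F\'eral, \emph{The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations}, Ann. Probab. 37 (2009).
\bibitem{CEH} G.~Cipolloni, L.~Erd\H os, J.~Henheik, \emph{Eigenstate thermalisation at the edge for Wigner matrices}, arXiv:2309.05488.
\bibitem{DK} D.~De, D.~Kunisky, \emph{Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise}, arXiv:2510.08541.
\bibitem{EHR} L.~Erd\H os, J.~Henheik, V.~Riabov, \emph{Anomalous rate of eigenstate thermalisation at singularities of the density of states}, arXiv:2607.03546.
\bibitem{EKS} L.~Erd\H os, T.~Kr\"uger, D.~Schr\"oder, \emph{Random matrices with slow correlation decay}, Forum Math. Sigma 7 (2019). Numbering as in arXiv:1705.10661.
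\bibitem{GHLZ} R.~Geng, Z.~He, D.-Z.~Liu, G.~Zou, \emph{BBP transition for deformed inhomogeneous random matrices}, arXiv:2610.24796.
\bibitem{GLZ} R.~Geng, D.-Z.~Liu, G.~Zou, \emph{Outliers for deformed inhomogeneous random matrices}, arXiv:2407.12182.
\bibitem{GKKZ} A.~Guionnet, J.~Ko, F.~Krzakala, L.~Zdeborov\'a, \emph{Low-rank matrix estimation with inhomogeneous noise}, Inf. Inference 14 (2025).
\bibitem{KY} A.~Knowles, J.~Yin, \emph{The isotropic semicircle law and deformation of Wigner matrices}, Comm. Pure Appl. Math. 66 (2013).
\bibitem{MKK} P.~Mergny, J.~Ko, F.~Krzakala, \emph{Spectral phase transition and optimal PCA in block-structured spiked models}, arXiv:2403.03695.
\bibitem{PKK} A.~Pak, J.~Ko, F.~Krzakala, \emph{Optimal algorithms for the inhomogeneous spiked Wigner model}, arXiv:2302.06665.
\bibitem{ER} V.~Riabov, L.~Erd\H os, \emph{Eigenstate thermalization hypothesis for Wigner-type matrices}, arXiv:2403.10359.
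\bibitem{YSL} X.~Yang, S.~Sen, Y.~M.~Lu, \emph{Sharp spectral thresholds for multi-view spiked Wigner models}, arXiv:2605.19894.
\end{thebibliography}

\appendix

\section{Proof of Prop.~\ref{prop:qve} (The Solution at the Edge and at One)}\label{app:qve}

\emph{(a)} For $t>E$, the vectors $g(t)$ and $-g'(t)$ are positive. Differentiating \eqref{eq:QVE} gives $(D_g^{-2}-S)(-g')=\one$. The Perron--Frobenius theorem then implies $\|D_gSD_g\|<1$. For $\Im z>0$, the identity $|\Im g|=|g|^2(\Im z+S|\Im g|)$ gives the same bound for $|g|$.

In particular $g_i(t)^2S_{ii}<1$. So $m$ is finite, solves the QVE at $E$, and satisfies $\|D_mSD_m\|\le1$. If this inequality were strict, the implicit function theorem would continue $g$ analytically through $E$ with real values on the real axis, contradicting $E\in\supp\nu$. So the norm equals one, and $r$ exists and is unique. Note that $r=m^2Sr\asymp m^2$, whence $\av{m^2}\le C$.

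For each $p$ in the statement, $s_-\av p^2\le\|D_pSD_p\|\le1$. For a unit vector $e\ge0$, the Cauchy--Schwarz inequality gives
\[
\sum_{i,j}e_ie_jS_{ij}\sqrt{p_ip_j}\le(e^\top Se)^{1/2}(e^\top D_pSD_pe)^{1/2}\le\sqrt\theta .
\]

\emph{(b)} The QVE at $E$ reads
\begin{equation}\label{eq:atE}
1/m-1=-\kappa+S(\one-m).
\end{equation}
Pair it with $r$ and use $Sr=r/m^2$. This gives $\kappa=\av{r(1-1/m)^2}\asymp\av{(1-m)^2}\le C$. Then \eqref{eq:atE} shows that $1/m-1=O(\sqrt\kappa)$. As $Sr=r/m^2$, the eigenvalue $\theta$ lies between $\min_im_i^{-2}$ and $\max_im_i^{-2}$. Hence $|\theta-1|\le C\sqrt\kappa$. For the reverse bound, pair \eqref{eq:atE} with $\psi\asymp1$:
\[
\kappa\av\psi+\av{\psi(1-m)^2/m}=(\theta-1)\av{\psi(1-m)}\le C|\theta-1|\sqrt\kappa .
\]
Thus $\kappa\asymp(\theta-1)^2$, and (R) holds when $|\theta-1|$ is small.

Under \eqref{eq:holder} we argue as in \cite{AEK}. By \eqref{eq:atE}, $|1/m_i-1/m_j|^2\le C|i-j|/N$ within an interval. Therefore
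\[
C\ge\av{m^2}\ge\frac cN\sum_{0\le l\le cN}\frac1{m_i^{-2}+l/N}\ge c\log(1+cm_i^2),
\]
which is (R).

\emph{(c)} By (b), $E<1$. Write $g=g(1)$. The QVE says that $g=1/(1+h)$. Hence $q=gh=h/(1+h)$ and $\cL q=h(1+h)-h=h^2$. The proof of (a) shows that $\cL y=\one$, and that $\cL^{-1}=\sum_{n\ge0}(D_g^2S)^nD_g^2$ has positive entries. If $h$ were zero, we would have $g=\one$ and $\theta=\|D_gSD_g\|<1$. So $q=\cL^{-1}h^2>0$.

It follows that $h\asymp\av q\le1$, $g\asymp1$ and $q\asymp h$. Pairing $h-q=hq$ with $\psi$ gives $(\theta-1)\av{\psi q}=\av{\psi hq}$, so $h\asymp\theta-1$. The positivity of $\cL^{-1}$ gives $y\asymp q/(\theta-1)^2$.

For uniqueness, let $q,\tilde q$ be any two positive solutions, and suppose that $t=\min_iq_i/\tilde q_i<1$. Then $q\ge tS\tilde q/(1+tS\tilde q)>t\tilde q$, a contradiction. By symmetry $q=\tilde q$.\qed

\section{Proof of Prop.~\ref{prop:sqrt} (Stability of a Regular Edge)}\label{app:sqrt}

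Under (R) we have $m\asymp r\asymp\gamma\asymp1$. Write $g^t=m+\delta$ and $z=E+\omega$, and use $\Theta=\av\delta$ as a parameter. With $\cL_m=D_m^{-2}-S$, the equation becomes
\begin{equation}\label{eq:LS}
\cL_m\delta+\omega\one=tB+\frac{\delta^2}{m^2(m+\delta)},\qquad\av\delta=\Theta .
\end{equation}
The linear map $(\delta,\omega)\mapsto(\cL_m\delta+\omega\one,\av\delta)$ has an inverse bounded in sup norm. Indeed, pairing with $r$ recovers $\omega$. Lem.~\ref{lem:perron} for $D_mSD_m$ then controls $\delta$ up to a multiple of $r$, and $\av\delta$ fixes this multiple.

The contraction principle therefore gives a solution $(\delta,\omega)$ of \eqref{eq:LS} for complex $|\Theta|,|t|\le c$. It is analytic, uniformly bounded, and real for real arguments. It satisfies $\delta=\Theta r+O(|t|+|\Theta|^2)$. Pairing \eqref{eq:LS} with $r$ and using $\av{rB}=0$ gives
\[
\omega=\gamma^{-3}\Theta^2+O(|\Theta|^3+|t\Theta|+|t|^2).
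\]
Cauchy's estimates bound all derivatives uniformly in $N$. So, for small real $t$, the function $\omega(\cdot,t)$ has a real critical point $\Theta_t=O(|t|)$. Call the critical value $E_t-E$; it is $O(t^2)$. Then $z-E_t=(\Theta-\Theta_t)^2J$, where $J=\gamma^{-3}+O(|t|+|\Theta|)$ is analytic.

Invert $\sqrt{z-E_t}=-(\Theta-\Theta_t)\sqrt J$ on a disc of fixed radius. This expresses $m+\delta$ as $\Phi_t(\sqrt{z-E_t})$, with $\Phi_t$ as in the statement. On a smaller disc $-\Re\Phi_t'\asymp1$, so $-\Im\Phi_t(\sqrt{z-E_t})\asymp\Im\sqrt{z-E_t}>0$ when $\Im z>0$. By uniqueness for the QVE, this solution is $g^t$.\qed

\section{Proof of Prop.~\ref{prop:edge} (Edge Estimates)}\label{app:edge}

\paragraph{Part (a) ---} Subtracting a constant, we may assume that $\av{rB}=0$. Let $|t|\le c$ with $c$ small. By Prop.~\ref{prop:known}(a) and Weyl's inequality, w.o.p.\ $\lambda_1(X+tD_B)<E_t+c'$. Props.~\ref{prop:sqrt} and \ref{prop:known}(b) improve this to
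\[
\lambda_1(X+tD_B)\le E+Ct^2+N^{-2/3+\eps}.
\]
W.o.p.\ this holds for all $t=\pm2^{-n}$ with $N^{-1}\le|t|\le c$ at once. For any unit vector $e$ we get
\[
t\,e^\top D_Be\le A+Ct^2,\qquad A=(E-e^\top Xe)_++N^{-2/3+\eps}.
\]
If $A\le1$, choose $|t|\asymp\sqrt A$ with the appropriate sign. If $A>1$ the claim is trivial.

\paragraph{Reduction of (b) to the trace ---} Let $\zeta\in\cD$, $z=z_\zeta$ and $\delta_i=G_{ii}(z)-m_i$. We claim that
\begin{equation}\label{eq:parallel}
\av{B\delta}=\av{rB}\av\delta+O_\prec(N^{-11/30}).
\end{equation}
Again assume that $\av{rB}=0$, and let $z'=E+\ii N^{-3/5}$. By \eqref{eq:sqrt} and the averaged law, $\av{D_B(G(z')-D_m)}\prec N^{-2/5}$. By (a), the unit eigenvectors $e_j$ of $X$ satisfy $e_j^\top D_Be_j\prec|z-\lambda_j(X)|^{1/2}$. The identity $\av{|G|^2}=|\Im\av G|/\Im z$ and the averaged law give $\av{|G(z)|^2}\prec N^{1/3}$ and $\av{|G(z')|^2}\prec N^{3/10}$. By H\"older's inequality,
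\[
\av{D_B(G(z)-G(z'))}\prec|z-z'|\,\av{|G(z)|^{1/2}|G(z')|}\prec N^{-3/5+1/12+3/20}=N^{-11/30}.
\]
This proves \eqref{eq:parallel}. Put $\fs=\gamma^{-1}N^{1/3}\av\delta$ and $P=\zeta-\fs^2$. It suffices to show that
\begin{equation}\label{eq:P}
\EE|P|^2\le C|\zeta|/(\Im\zeta)^2 .
\end{equation}
Indeed, $\Im\fs<0$, so $|\fs+\sqrt\zeta|\le|P|/\Im\sqrt\zeta\le2|P||\zeta|^{1/2}/\Im\zeta$. The error in \eqref{eq:parallel} is negligible because $|\zeta|\le N^{\eps_0}$. Here and below, $\prec$ bounds pass to expectations since $\|G\|\le CN^{2/3}$.

\paragraph{The loop equation ---} Let $\Psi=N^{-1/3}|\zeta|^{1/2}$ and $\ell=r/m$, and define
\[
\mathfrak d_i=(WG)_{ii}-G_{ii}\sum_jS_{ij}G_{jj}.
\]
The identity $(z-X)G=I$ and the QVE at $E$ give
\[
\mathfrak d=\delta/m-mS\delta+(z-E)(m+\delta)-\delta\,S\delta .
\]
After pairing with $\ell$, the first two terms cancel because $Sr=r/m^2$. By \eqref{eq:entry}, $\delta\prec\Psi$. By \eqref{eq:parallel} applied to the rows of $\Sigma$, we have $S\delta=\av\delta\,r/m^2+O_\prec(N^{-11/30})$. A second use of \eqref{eq:parallel} gives $\av{\ell\delta\,S\delta}=\gamma^{-3}\av\delta^2+O_\prec(\Psi N^{-11/30})$. Therefore
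\[
\gamma N^{2/3}\av{\ell\mathfrak d}=P+O_\prec(|\zeta|^{1/2}N^{-1/30}).
\]
Since $P\prec|\zeta|$, we obtain
\begin{equation}\label{eq:loop}
\EE|P|^2=\gamma N^{2/3}\,\EE\big[\av{\ell\mathfrak d}\bar P\big]+O(N^{-1/40}).
\end{equation}

For a centered real variable $V$ and a $C^2$ function $\varphi$, Taylor's formula gives
\[
\big|\EE V\varphi(V)-\EE V^2\,\EE\varphi'(V)\big|\le\EE\Big[\big(|V|^3+|V|\EE V^2\big)\sup_{0\le t\le1}|\varphi''(tV)|\Big].
\]
We apply this conditionally, with $V=W_{ij}$ and $\varphi=G_{ij}\bar P$. Let $\partial$ denote the derivative in $W_{ij}=W_{ji}$. By the resolvent identity and $W_{ij}\prec N^{-1/2}$, the bound \eqref{eq:entry} persists when $W_{ij}$ is replaced by $tW_{ij}$, uniformly in $t\in[0,1]$.

We have $\|G^2\|_{\max}\le\max_a|\Im G_{aa}|/\Im z\prec N^{2/3}\Psi$. So $\partial\fs$ and $\partial^2\fs$ are $O_\prec(\Psi)$. For $i\ne j$, every term of $\partial^2G_{ij}$ contains an off-diagonal entry of $G$. Hence $\varphi''\prec|\zeta|\Psi$ for $i\ne j$, and $\varphi''\prec|\zeta|$ for $i=j$. The total contribution of the remainders to \eqref{eq:loop} is thus at most
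\[
N^\eps N^{2/3}N^{-1}N^{-3/2}\big(N^2|\zeta|\Psi+N|\zeta|\big)\le N^{-1/7}.
\]

Next, $\partial G_{ij}=G_{ii}G_{jj}+G_{ij}^2$ for $i\ne j$, and $\partial G_{ii}=G_{ii}^2$ for $i=j$. The products $G_{ii}G_{jj}$ cancel the second term of $\mathfrak d_i$. Moreover $|\partial P|\le C|\fs|N^{-2/3}|(G^2)_{ij}|$. What remains gives
\[
\EE|P|^2\le CN^{-4/3}\,\EE\Big[\|G\|_F^2|P|+|\fs|N^{-2/3}\|G\|_F\|G^2\|_F\Big]+CN^{-1/40}.
\]
Now use $\|G\|_F^2=\gamma^2N^{4/3}|\Im\fs|/\Im\zeta$ and $\|G^2\|_F\le\|G\|_F/\Im z$. We get
\[
\EE|P|^2\le\frac{C\,\EE|\fs||P|}{\Im\zeta}+\frac{C\,\EE|\fs|^2}{(\Im\zeta)^2}+CN^{-1/40}.
\]
Young's inequality and $|\fs|^2\le|\zeta|+|P|$ yield \eqref{eq:P}.\qed

\section{Proof of Prop.~\ref{prop:real} (The Resolvent on the Real Line)}\label{app:real}

The event $\{\lambda_1(X)\le E+d/2\}$ has probability tending to one by Prop.~\ref{prop:known}, and we work on it. Put $L=N^{2/3}d$ and $\eta=dL^{-1/4}$, so that $\Psi_t=N^{-1/3}L^{-1/4}$. At $z=t+\ii\eta$ and $z=t+2\ii\eta$ we have
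\begin{equation}\label{eq:offaxis}
|\Im g|\le CN^{-1/3}L^{1/4},\qquad\|G-D_g\|_{\max}\prec\Psi_t,\qquad\av{D_B(G-D_g)}=\OP(N^{-1/3}L^{-1/2}).
\end{equation}
For $d\ge c$ this follows from Prop.~\ref{prop:known}(a). For $d\to0$, the first two bounds follow from \eqref{eq:sqrt} and Prop.~\ref{prop:known}(b). The third follows from Prop.~\ref{prop:known}(b) if $L\ge N^{\eps_0/2}$, and from Prop.~\ref{prop:edge}(b) and \eqref{eq:sqrt} otherwise.

For $a\ge d/2$,
\[
\frac1a-\frac43\Re\frac1{a+\ii\eta}+\frac13\Re\frac1{a+2\ii\eta}
=\frac{4\eta^4}{a(a^2+\eta^2)(a^2+4\eta^2)}\le CL^{-3/4}\frac\eta{a^2+\eta^2}.
\]
Apply this in the spectral decomposition of $X$ and in the Stieltjes representation of $g$. It expresses $G(t)-D_{g(t)}$ through the two complex points in \eqref{eq:offaxis}, plus a remainder. By Cauchy--Schwarz, the entries of the remainder are at most
\[
CL^{-3/4}\max_i\big(|\Im G_{ii}(t+\ii\eta)|+|\Im g_i(t+\ii\eta)|\big)\prec N^{-1/3}L^{-1/2}.
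\]
Its normalized trace against $D_B$ is at most $CL^{-3/4}(|\Im\av G|+|\Im\av g|)=\OP(N^{-1/3}L^{-1/2})$. This proves the first two estimates.

For the last one, use $a^{-2}=(1+O(L^{-1/2}))(a^2+\eta^2)^{-1}$ in the same way. By \eqref{eq:offaxis},
\[
\av{D_BG(t)^2}+\av{Bg'(t)}=-\eta^{-1}\Im\av{D_B(G-D_g)(t+\ii\eta)}+\OP(L^{-1/2}d^{-1/2})=\OP(L^{-1/2}d^{-1/2}).
\]
Since $L\to\infty$, this completes the proof.\qed

\section{Proof of Prop.~\ref{prop:exp} (Expansion for Perturbations of Any Rank)}\label{app:exp}

\begin{lemma}\label{lem:chain}
Fix $n$. Let $T_1,\dots,T_n$ be deterministic with $\|T_l\|_{\max}\le C/N$, and let each $Q_l$ be $Q$ or $\bar Q$. Under the hypotheses of Prop.~\ref{prop:exp},
\[
\Tr(Q_1T_1\cdots Q_nT_n)\prec\Psi^n .
\]
\end{lemma}
\begin{proof}
On $\Xi$ we may replace $x_i$ by $\hat x_i=x_i1_{\{|x_i|\le N^{1/4}\}}$. For integers $a,b\ge0$ with $a+b\ge1$,
\begin{equation}\label{eq:moments}
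\big|\EE\,\hat x_1^a(\hat x_1^2-1)^b\big|\le C_{a,b}N^{(a+b)/2-1}.
\end{equation}
For $a+b=1$ this holds because $x_1$ and $x_1^2-1$ are centered and $\EE x_1^4<\infty$. For $a+b\ge2$, bound two factors by $1+x_1^2$ and the others by $2\sqrt N$.

Consider a sum $Z=\sum_{i_1,\dots,i_j}A_{i_1\dots i_j}\varphi_1(\hat x_{i_1})\cdots\varphi_j(\hat x_{i_j})$ with deterministic coefficients, where each $\varphi_l(t)$ is $t$ or $t^2-1$. Expand $\EE|Z|^{2D}$, and group the $2Dj$ indices according to which of them coincide. A class of $a$ equal indices has at most $N$ possible values, and by \eqref{eq:moments} contributes an expectation $O(N^{a/2-1})$. Hence $\EE|Z|^{2D}\le C_{D,j}(N^{j/2}\max|A|)^{2D}$, and so $Z\prec N^{j/2}\max|A|$.

Now condition on $X$, and write $Q=D_x(G-D_p)D_x+D_{p(x^2-1)}$. Expand the trace accordingly. A term with $l$ factors of the first kind has the form $Z$, with $j=n+l$ and $\max|A|\prec\Psi^lN^{-n}$. It is therefore $O_\prec(\Psi^lN^{-(n-l)/2})=O_\prec(\Psi^n)$.
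\end{proof}

\emph{(a)} Let $T=S'U=S'+S'UD_pS'$. This matrix is symmetric. The columns of $S'$ have Euclidean norm $O(N^{-1/2})$, so $\|T\|_{\max}\le C/N$. Also $U^\top=I+TD_p$, which shows that $U^\top\phi$ is bounded.

Put $\Gamma=D_xGD_x=D_p+Q$. Then $I-\Gamma S'=(I-QT)(I-D_pS')$. Sylvester's determinant identity and the resolvent identity give
\begin{align*}
\det(z-M')/\det(z-X)&=\det(I-D_pS')\det(I-QT),\\
D_x(z-M')^{-1}D_x&=(I-\Gamma S')^{-1}\Gamma=UD_p+U(I-QT)^{-1}QU^\top,
\end{align*}
the second line holding whenever $I-QT$ is invertible.

The entries of $TT^*$ and $T^*T$ are $O(1/N)$, so Lem.~\ref{lem:chain} gives $\|T(QT)^n\|_F^2\prec\Psi^{2n}$. Together with the crude bound $\|Q\|_F\prec N^2$, this yields $\|(QT)^{13}\|_F\prec N^2\Psi^{12}\le N^{-1}$. So, w.o.p., the power series of $(I-QT)^{-1}$ and of $\log\det(I-QT)$ converge. For any $D$, they can be truncated at a fixed order with error $O(N^{-D})$. By Lem.~\ref{lem:chain}, their individual terms satisfy
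\[
\Tr(QT)^n\prec\Psi^n,\qquad N^{-1}\phi^\top U(QT)^{n-1}QU^\top\phi'\prec\Psi^n .
\]
In the second bound we took $T_n=(U^\top\phi')(U^\top\phi)^\top/N$. This proves (a).

\emph{(b)} Here $G$ is positive definite. Put $A=G^{1/2}D_xS'D_xG^{1/2}$, so that $z-M'=G^{-1/2}(I-A)G^{-1/2}$. For fixed $n$, Lem.~\ref{lem:chain} gives
\[
\Tr A^{2n}=\Tr\big((D_p+Q)S'\big)^{2n}=\Tr(D_pS')^{2n}+O_\prec(\Psi).
\]
Since $\|S'\|_F\le C$, the first term on the right is at most $C(1-c)^{2n-2}$. It is below $1/2$ for a large fixed $n$. So $\|A\|<1$ w.o.p., and $z-M'$ is positive definite.\qed

\section{Proof of Prop.~\ref{prop:secular} (Limit of the Secular Function)}\label{app:secular}

Let $a_j=\gamma N^{2/3}(\lambda_j(X)-E)$, let $e_j$ be orthonormal eigenvectors of $X$, and put $\xi_j^N=\sqrt{N/\chi}\;e_j^\top v$. Then
\[
\cG_N(\zeta):=\frac{N^{1/3}}{\gamma\chi}\big(v^\top G(z_\zeta)v-\vartheta\big)=\sum_j\frac{(\xi_j^N)^2}{\zeta-a_j}-\frac{N^{1/3}\vartheta}{\gamma\chi}.
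\]
By \eqref{eq:entry} and \eqref{eq:f}, $F_N(\zeta)-\cG_N(\zeta)=\oP(1)$ for each fixed $\zeta$ with $\Re\zeta\ge0$ and $\Im\zeta\ge1$.

\paragraph{Poles and residues of $\cG_N$ ---} Fix $k$. By Prop.~\ref{prop:known}(b), $(a_j)_{j\le k}\Rightarrow(\fa_j)_{j\le k}$. Apply Prop.~\ref{prop:edge}(a) with $B=\beta^2$ on the span of $e_1,\dots,e_k$. It shows that the conditional covariance matrix $(e_i^\top D_\beta^2e_j/\chi)_{i,j\le k}$ of the $\xi_j^N$ given $X$ tends to the identity in probability. Also
\[
\|e_j\|_\infty^2\le(1+a_j^2)\,\Im z_\ii\,\max_l|G_{ll}(z_\ii)|=\oP(1).
\]
Lindeberg's theorem, applied conditionally on $X$, gives $(a_j,\xi_j^N)_{j\le k}\Rightarrow(\fa_j,\xi_j)_{j\le k}$.

\paragraph{Tails ---} For all $L\ge1$,
\begin{equation}\label{eq:count}
\EE\,\#\{j:|a_j|\le L\}\le CL^{3/2},\qquad\text{and hence}\qquad\EE\sum_j(L+|a_j|)^{-2}\le CL^{-1/2}.
\end{equation}
Indeed, the count is at most $2L\gamma^{-1}N^{1/3}|\Im\av{G(z_{\ii L})}|$. Use Prop.~\ref{prop:edge}(b) for $L\le N^{\eps_0}$, the averaged law for $N^{\eps_0}\le L\le cN^{2/3}$, and the trivial bound $N$ for larger $L$. By Fatou's lemma, \eqref{eq:count} also holds for $(\fa_j)$.

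We have $\EE_x(\xi_j^N)^2\le C$. So \eqref{eq:count} controls the tails of $\sum_j\varphi(a_j)$ and of $\sum_j(\xi_j^N)^2\varphi(a_j)$, for every continuous $\varphi$ with $|\varphi(a)|\le C/(1+a^2)$. All such sums therefore converge jointly in law to their analogues for $(\fa_j,\xi_j)$, which converge absolutely almost surely.

\paragraph{The additive constant ---} Fix $L\ge1$. Since $\vartheta=\av{m\beta^2}$, Prop.~\ref{prop:edge}(b) gives $\EE|\EE_x\cG_N(\zeta_L)+\sqrt{\zeta_L}|^2\le CL^{-2}$ for large $N$. By \eqref{eq:var}, $\Var_x\cG_N(\zeta_L)\le C\sum_j|\zeta_L-a_j|^{-2}$. With \eqref{eq:count} we obtain
\begin{equation}\label{eq:const}
\limsup_N\EE\big|\cG_N(\zeta_L)+\sqrt{\zeta_L}\big|^2\le CL^{-1/2}.
\end{equation}
By the previous step, $\cG_N(\zeta)-\cG_N(\zeta_L)-\sqrt{\zeta_L}$ converges in law, jointly in finitely many $\zeta$ and $L$, to
\[
\cG^L(\zeta)=\sum_j\xi_j^2\Big(\frac1{\zeta-\fa_j}-\frac1{\zeta_L-\fa_j}\Big)-\sqrt{\zeta_L}.
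\]
The difference $\cG^L-\cG^{L'}$ does not depend on $\zeta$. By \eqref{eq:const} and Fatou's lemma, its second moment is at most $C\min(L,L')^{-1/2}$. So $\cG^L$ converges as $L\to\infty$, and the limit $\cG$ satisfies \eqref{eq:airygreen}. Using \eqref{eq:const} once more, $\cG_N$ and hence $F_N$ converge to $\cG$ in finite-dimensional distributions on $\{\Re\zeta\ge0,\Im\zeta\ge1\}$, jointly with the sums of the previous step.

In particular $\Im\cG(\zeta)=\sum_j\xi_j^2\,\Im(\zeta-\fa_j)^{-1}$, so $\cG$ is real on the real axis. For $L>\max(\fa_1,0)$, termwise comparison gives
\[
\cG(L)\le\Re\cG(\zeta_L)+\frac L{L-\fa_1}|\Im\cG(\zeta_L)|=-|\zeta_L|^{1/2}\Big(\cos\frac\pi8-\sin\frac\pi8+\oP(1)\Big).
\]
As $\cG$ decreases on $(\fa_1,\infty)$, it tends to $-\infty$ almost surely.

\paragraph{Poles of $F_N$ ---} The estimate \eqref{eq:det} holds w.o.p.\ simultaneously for all $z_\zeta$ in the range of \eqref{eq:entry}. This follows by a net argument, since the logarithmic derivative in $\zeta$ of the ratio of determinants is at most $4N$. The factor $\det(I-D_mS')$ does not depend on $\zeta$. Cauchy's estimate therefore gives
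\begin{equation}\label{eq:traces}
\sup_{\zeta\in\cD}\Big|\sum_j\frac1{\zeta-a_j'}-\sum_j\frac1{\zeta-a_j}\Big|=\oP(1).
\end{equation}

We next show that $(a_1')_+$ is tight. Apply Props.~\ref{prop:real} and \ref{prop:exp}(b) at the real point $t=z_\zeta$ with $\zeta=N^{\eps_0}/2$, using $g(t)\le m$ and \eqref{eq:gap}. They give $\PP(a_1'\le N^{\eps_0}/2)\to1$. Let $A\ge1$, and suppose that $A\le a_1'\le N^{\eps_0}/2$ and $a_1\le A/2$. The imaginary part of \eqref{eq:traces} at $\zeta=a_1'+\ii$ gives
\[
1\le C\sum_j(A+|a_j|)^{-2}+\oP(1).
\]
By \eqref{eq:count}, this has probability at most $CA^{-1/2}+o(1)$. As $a_1$ is tight, so is $(a_1')_+$.

\paragraph{Conclusion ---} By \eqref{eq:traces}, the function $J_N(\zeta)=\sum_j[(\zeta-a_j')^{-1}-\Re(\ii-a_j')^{-1}]$ converges, jointly with $F_N$, to its analogue for $(\fa_j)$. By Skorokhod's theorem, along a subsequence we may assume that $(a_1')_+$ converges almost surely, and that so do $J_N(\zeta)$ and $F_N(\zeta)$ at all rational $\zeta$ with $\Re\zeta\ge0$ and $\Im\zeta\ge1$.

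Both functions map the upper half-plane to the closed lower half-plane. For such functions, this convergence implies locally uniform convergence on the upper half-plane and vague convergence of the representing measures. Thus
\[
\sum_j\delta_{a_j'}\to\sum_j\delta_{\fa_j},\qquad\sum_j\omega_j\delta_{a_j'}\to\sum_j\xi_j^2\delta_{\fa_j}.
\]
Since $a_1'$ is bounded above and the $\fa_j$ are distinct, $a_j'\to\fa_j$ and $\omega_j\to\xi_j^2$ for each $j$. Finally, $\sum_j\omega_j/(1+a_j'^2)=|\Im F_N(\ii)|$ stays bounded. So $F_N$ with its first $k$ poles removed is locally bounded on $\C\setminus(-\infty,\fa_{k+1}]$, and Vitali's theorem finishes the proof.\qed

\section{Proof of Prop.~\ref{prop:clt} (Gaussian Fluctuations at One)}\label{app:clt}

Write $G=G(1)$, $g=g(1)$ and $B=\beta^2$. We work on the event of Prop.~\ref{prop:real}, where $\|G\|\le2/\kappa$. That proposition gives
\[
\EE_xv^\top Gv=\av{D_BG}=1+\oP(\Psi),\qquad\EE_xv^\top G^2v=b(1+\oP(1)),\qquad\av{G^2}=\av y(1+\oP(1)).
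\]
By \eqref{eq:var}, $\Var_x(v^\top G^2v)\le C\av{G^4}/N=\OP(N^{-1}\kappa^{-5/2})=\oP(b^2)$. This proves the second claim. For the first claim we need the estimate
\begin{equation}\label{eq:two}
\av{GD_BGD_B}=\frac{\av{h^2q}}{\av{qh}^2}+\oP(\kappa^{-1/2}).
\end{equation}

\emph{The case $\theta\ge1+c$.} Let $T_i=(GD_BG)_{ii}$. Let $G^{(i)}$ be the resolvent of $X$ with row and column $i$ removed, and let $W_i$ be the $i$-th column of $W$ without its diagonal entry. Schur's formula gives
\[
T_i=G_{ii}^2\big(B_i+W_i^\top G^{(i)}D_BG^{(i)}W_i\big).
\]
W.o.p., $G$ and all the $G^{(i)}$ have bounded norm. After padding with zeros, $G^{(i)}$ differs from $G$ by a matrix of rank one. The standard moment bound for quadratic forms in independent variables thus shows that the quadratic form equals $(ST)_i+O_\prec(N^{-1/2})$. Hence $\cL T=B+O_\prec(N^{-1/2})$. The sup-norm operator norm of $\cL^{-1}$ is $\|y\|_\infty\le C$, and $\cL^{-1}B=q/\av{qh}$. Computing $\av{BT}$ gives \eqref{eq:two}.

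\emph{The case $\theta\to1$.} Let $\Pi$ be the spectral projection of $X$ on $[E-\sqrt\kappa,\infty)$. By the averaged law,
\[
\av{G^2(I-\Pi)}\le2\kappa^{-1/2}\big|\Im\av{G(E+\ii\sqrt\kappa)}\big|=\OP(\kappa^{-1/4}).
\]
By Prop.~\ref{prop:edge}(a), $\|\Pi(D_B-\av{rB})\Pi\|=\oP(1)$. The Cauchy--Schwarz inequality for traces then gives
\[
\av{GD_BGD_B}=\av{rB}^2\av y+\oP(\kappa^{-1/2}).
\]
Each of the positive vectors $a=r,y,q$ satisfies $\|(S-\theta)a\|_\infty=o(\|a\|_\infty)$. By Lem.~\ref{lem:perron}, $y/\av y$ and $q/\av q$ are both $r+o(1)$. So $\av{rB}^2\av y\sim\av{yB}\av{qB}/\av q=\av{h^2q}/\av{qh}^2$, which proves \eqref{eq:two}.

Now $v^\top Gv=x^\top Ax$ with $A=D_\beta GD_\beta/N$. By \eqref{eq:var}, \eqref{eq:two} and $gh=q$,
\[
\Var_x(x^\top Ax)=\frac{2\av{h^2q}+\mathsf k_4\av{h^2q^2}}{N\av{qh}^2}+\oP(\Psi^2)=b^2\tau^2(1+\oP(1)).
\]
With probability tending to one we also have $\|A\|_F\asymp\Psi$, while $\|A\|\le C/(N\kappa)=o(\Psi)$.

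We conclude with the central limit theorem for quadratic forms of \cite{BGK}, in the following form. Let the $x_i$ be i.i.d.\ and centered with finite fourth moment. Let $A_N$ be real symmetric matrices with $\|A_N\|=o(\|A_N\|_F)$ and $\Var(x^\top A_Nx)\asymp\|A_N\|_F^2$. Then $x^\top A_Nx$, centered and divided by its standard deviation, converges in law to $\mathcal N(0,1)$. Applying this conditionally on $X$ gives $Z_N\Rightarrow\mathcal N(0,1)$.\qed

\end{document}
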